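# Bounds on learning with noisy synapses over all learning rules and all linear feedforward architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a circuit with drifting synapses hold a learned mapping, if both its wiring and its learning rule may be chosen freely? We answer this question for feedforward circuits of linear neurons with unbounded weights that learn a scalar gain. In each learning cycle every synapse acquires independent Gaussian noise of variance $\sigma^2$, and the rule receives $B$ bits of feedback. There is a sharp threshold at $\sigma=1/2$. At or above it, no circuit improves on one ideally corrected synapse, or on no synapse at all. Below it, we determine the least steady-state error for every size and feedback rate, up to constants that depend only on the distance from the threshold. The least error over all sizes is $\exp(-\Theta(\sqrt B/\sigma))$. An exponent of this order requires, and is reached with, of order $B/\sigma^2$ synapses, and error diverges as size grows without bound. The lower bound holds for arbitrary feedback. The upper bound needs only the sign of the output error on unscored probe trials of unrestricted amplitude. The law for the least error extends, up to a logarithmic factor in the exponent, to nonlinear networks that mix linear and leaky rectifying neurons.

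## Introduction

Synaptic strengths fluctuate even when nothing is being learned [1]. A circuit can keep a learned mapping only if plasticity continually repairs this damage, using limited information about what has gone wrong. Additional synapses could protect the mapping, but each is also one more component to repair.

Raman and O'Leary [2] asked whether learning performance can improve indefinitely with size. From a local expansion of the error surface, they argued that intrinsic synaptic noise imposes an optimal size. Their calculation fixes the magnitudes of the components of plasticity, widens a network of fixed depth, and uses heuristic estimates of curvature. It leaves open the best performance over all rules and all ways of wiring the added synapses.

Related work fixes one side of this problem. Studies of compensatory plasticity [3], perturbation learning [4] and optimisation from function values [5] take the error surface as given. So does control under communication constraints [6, 7]. The theory of fault tolerance does optimise the wiring, but its components have a fixed reliability that needs no upkeep. It provides threshold theorems for Boolean circuits [8], exact thresholds for some Boolean formulas [9], and a threshold theorem for neural networks that simulate Boolean formulas [10]. Particular noise-reducing motifs are also known for analog networks [11].

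Here we optimise the rule, the feedback and the architecture together. For linear feedforward circuits with unbounded weights, we find the exact noise level below which redundancy helps. Below that level we obtain bounds that match up to constants in the exponent. They confirm that size eventually hurts when feedback is finite, whatever the rule or wiring. They also show that the benefit available before then is very large: error can be smaller than any power of the synaptic noise. Fully connected layers, at any width or depth, obtain essentially none of this benefit.

Several ingredients are classical. Our circuits use Black's feedforward error correction [12], iterated as in the Schalkwijk–Kailath scheme [13] and concatenated as in fault-tolerant computation [8]. The entropy balance in Lemma 5 follows the method of [6, 7], and the nonlinear bound uses a cut-set argument [14]. The main new step ranks neurons by their mean log activity. This converts a limit on feedback into a limit on accuracy that does not depend on the wiring.

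## Results

### Modelling arbitrary circuits and learning rules

A **linear circuit** is a finite directed acyclic graph with one input node and one output node. Its edges are synapses, and each lies on a path from input to output. Parallel synapses and skip connections are allowed. The input node has activity $u$, and every other node has activity
$$h_j=\sum_{e:\,i\to j}w_eh_i .$$
The output is $G(w)u$, where the gain $G(w)$ is the sum, over input–output paths, of the product of the weights along the path. The empty circuit has $G=0$.

The task is to produce $mu$, for a target gain $|m|\le1$. With $\mathbb Eu^2=1$, the task error is
$$F(w)=(G(w)-m)^2 .$$

Weights start at $w_0=0$. In cycle $t$ the learning rule receives a message $M_t$ of $B$ bits, where $B$ is a positive integer or $\infty$. The weights then change by
$$w_t=w_{t-1}+\Delta_t+\sigma\xi_t , \tag{1}$$
where the $\xi_t$ are independent standard Gaussian vectors.

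The message may be any function of the task, the past weights and the past messages. The increment $\Delta_t$ may be any function of $M_1,\dots,M_t$. Both may also depend on a random seed independent of the $\xi_t$. The rule has unlimited memory and computing power, but everything it senses about the weights counts towards $B$.

In the notation of [2], $\sigma^2=\gamma_3^2T$. Noise-corrupted gradient descent is a rule with $B=\infty$ whose seed supplies the task-irrelevant plasticity.

The **steady-state error** is
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb EF(w_t).$$
Let $\mathcal E(N,B)$ be its worst case over $|m|\le1$, minimised (in the sense of an infimum) over feedback schemes, rules and circuits with at most $N$ synapses. The circuit and rule are chosen without knowledge of $m$.

### Steady-state error as a function of network size

Size, noise and feedback enter the answer through one quantity:
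$$\Phi=\sqrt N\,\log\!\left(1+\frac1\sigma\min\Big\{1,\sqrt{B/N}\Big\}\right). \tag{2}$$

**Theorem 1.** *Fix $\sigma_0<1/2$. There are constants $c,C>0$, depending only on $\sigma_0$, such that linear circuits satisfy*
$$\exp(-9-70\,\Phi)\;\le\;\mathcal E(N,B)\;\le\;C\exp(-c\,\Phi) \tag{3}$$
*for all $0<\sigma\le\sigma_0$, $N\ge1$ and $1\le B\le\infty$. Moreover:*

*(a) The lower bound holds for every $\sigma>0$. Multiplied by $m^2$, it holds for each individual task, even one known in advance.*

*(b) The upper bound is attained when each feedback bit is the sign of $G(w_{t-1}+p)-m$, for a temporary probe $p$ chosen by the rule. Probes have unrestricted amplitude and do not count towards the steady-state error.*

*(c) For every $\sigma>0$, task and rule, a circuit with exactly $N$ synapses has steady-state error at least $\tfrac12N\exp(-18B/\sigma^2)$.*

For finite $B$, the natural size is therefore
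$$N^*=\frac{B}{\sigma^2}=\frac{B}{\gamma_3^2T}. \tag{4}$$
We have $\Phi\le\sqrt{N^*}$ at every size, $\Phi=\sqrt{N^*}\log2$ at $N=N^*$, and $\Phi/\sqrt{N^*}\to0$ as $N/N^*\to0$. When $N^*$ is large, the best value of $\log(1/\mathcal E)$ is thus of order $\sqrt{N^*}$. Of order $N^*$ synapses are necessary and sufficient to reach that order. By (c), every circuit with more than $2\exp(18N^*)$ synapses is worse than the empty circuit. We do not locate the exact minimiser between these two sizes.

A single synapse has error at least $\sigma^2$, however much feedback it receives. By comparison, (3) gives error $\exp(-\Theta(1/\sigma))$ as $\sigma\to0$ from one bit per cycle.

The square root has a simple explanation. Noise in the last synapses is multiplied by presynaptic activity. To reach error $\exp(-2\ell)$, a circuit must therefore reduce its activity by about $\ell$ factors of $\mathrm e$ before the readout. At each of these levels the signal must keep about $\ell$ digits of precision, while a synapse known to constant precision carries only a bounded number of digits downwards. About $\ell^2$ synapses must therefore attenuate the signal.

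A synapse can attenuate only if its weight is known to within a constant, and maintaining that knowledge costs of order $\sigma^2$ bits per cycle. Hence $\ell^2\lesssim B/\sigma^2$. Methods 1 and 2 prove the lower bound, and Methods 3–5 attain it.

### A sharp threshold for the benefit of redundancy

The restriction $\sigma_0<1/2$ in Theorem 1 cannot be relaxed.

**Theorem 2.** *If $\sigma\ge1/2$, every linear circuit, rule and feedback scheme has $\mathbb EF(w_t)\ge\min(m^2,\sigma^2)$ for all $t\ge1$. With $B=\infty$, equality is attained by a single synapse or by the empty circuit.*

The reason is that, at this noise level, the first two moments of an analog circuit are those of a digital one.

*Proof.* Condition on $w_{t-1}$ and $\Delta_t$. The weights are then independent, each with variance $\sigma^2$. Since $G$ is affine in each weight, its first two moments depend only on the means and variances of the weights.

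Random rounding to a lattice of spacing $d$ can realise any mean with variance at most $d^2/4$. Adding an independent symmetric lattice variable realises any larger variance. Without changing the two moments of $G$, we may therefore take the synapses onto the output to have values in $2\sigma\mathbb Z$, and all others in $\mathbb Z$. Then $G\in2\sigma\mathbb Z$, so $G^2\ge2\sigma|G|$. With $g=|\mathbb EG|$,
$$\operatorname{Var}G\ge2\sigma g-g^2. \tag{5}$$

If $g\le\sigma$, then
$$\mathbb EF\ge(g-|m|)^2+2\sigma g-g^2=m^2+2g(\sigma-|m|).$$
This is affine in $g$. It equals $m^2$ at $g=0$ and $\sigma^2+(|m|-\sigma)^2$ at $g=\sigma$, so the bound follows.

If $g>\sigma$, let $\mu_e$ be the means of the synapses $e:i\to\text{out}$. Summing over these synapses,
$$\operatorname{Var}G=\operatorname{Var}\Big(\sum\mu_eh_i\Big)+\sigma^2\sum\mathbb Eh_i^2\qquad(u=1).$$
Multiplying the $\mu_e$ by $\sigma/g$ does not increase this variance, and makes $|\mathbb EG|=\sigma$. By (5), the original variance is at least $\sigma^2$.

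Finally, one synapse reset to $m$ in every cycle has error $\sigma^2$, and the empty circuit has error $m^2$. ∎

With unlimited feedback, then, added synapses can drive the error of a linear circuit to zero **if and only if $\gamma_3^2T<1/4$**.

### Fully connected layers cannot exploit redundancy

**Proposition 3.** *Suppose a linear circuit consists of layers, each connected all-to-all to the next, with no other synapses. For any widths, depth, $\sigma$ and rule, its steady-state error is at least $m^2\sigma^2/(1+\sigma^2)$.*

*Proof.* We use a layerwise sensitivity argument of the kind used for flat minima [15]. Condition as before, and let $\mu$ be the mean weight vector. Distinct products of centred weights are orthogonal, so
$$\operatorname{Var}G\ge\sigma^2\|\nabla G(\mu)\|^2. \tag{6}$$
Let $g=|G(\mu)|$. If $g=0$ the error is at least $m^2$, so assume $g>0$.

At weights $\mu$ and input $1$, let $f_r$ be the activity of layer $r$, and $b_r$ the vector of gains from that layer to the output. Then $|b_r\cdot f_r|=g$. The synapses into layer $r$ contribute
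$$\sigma^2\|f_{r-1}\|^2\|b_r\|^2\ge\sigma^2g^2\,\|f_{r-1}\|^2/\|f_r\|^2$$
to (6). The ratios $\|f_{r-1}\|^2/\|f_r\|^2$ multiply to $g^{-2}$, so one of them is at least $\min(1,g^{-2})$. Hence $\mathbb EF\ge(g-|m|)^2+\sigma^2\min(g^2,1)$. Minimising over $g$ gives the claim. ∎

The circuits that attain (3) instead use thin pathways that attenuate the signal, together with skip connections that measure and cancel the errors of those pathways.

### Nonlinear networks

Now allow several input nodes, one of which may be constant to supply biases. Hidden neurons have activity $h_j=\phi_j(z_j)$, where $z_j=\sum_{e:i\to j}w_eh_i$. The output $y$ remains a linear sum. For a fixed $0<a\le1$, we allow any measurable activations with
$$a|z|\le|\phi_j(z)|\le|z| . \tag{7}$$
These include linear, leaky rectifying and absolute-value neurons.

We assume that the input $u$ is bounded, with $\mathbb E\big|\log|u_i|\big|<\infty$ for each $i$, and that the target $y^*(u)$ has a bounded probability density. The error is $F(w)=\mathbb E_u(y-y^*)^2$, and the weights follow (1).

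**Theorem 4.** *Let $\sigma\le\sigma_0<1/2$, $B<\infty$ and $N^*=B/\sigma^2$. Under these assumptions, every feedforward network satisfying (7) with $N\ge1$ synapses has, under every rule and feedback scheme, steady-state error at least*
$$\exp\Big(-C\min\big\{\sqrt{N^*\log N^*},\ \sqrt N\log N^*\big\}\Big).$$
*Conversely, suppose $y^*$ is computed by a finite teacher network whose activations are Lipschitz and satisfy (7). Then some network of at most $N^*$ synapses, using additional linear neurons, attains error at most $C\exp(-c\sqrt{N^*})$. Its rule is given the teacher and receives $B$ bits per cycle about the weights. The constants depend only on $a$, $\sigma_0$ and the task, including the teacher.*

For such tasks, the best exponent is again $\sqrt{N^*}$ and the size needed to reach it is again $N^*$, both up to logarithmic factors. The proof is in Methods 6.

## Discussion

For the circuits studied here, the question of [2] has a definite answer. With a finite feedback rate, performance cannot improve indefinitely with size. The useful size is the feedback per cycle divided by the noise variance per cycle. This has the same inverse-square dependence on $\gamma_3$ as the small-noise estimate for nonlinear networks in [2], although the mechanism differs.

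Raman and O'Leary also suggested that reliable synapses were a precondition for large circuits. Theorems 1 and 2 make this exact for linear circuits. Redundancy is useless at or above the threshold. Arbitrarily close below it, enough synapses and feedback give any desired accuracy.

Three features of the model limit the biological interpretation.

First, neuronal gain is fixed, so $\sigma$ is measured in units where a weight of one passes a signal unchanged. A noise-free attenuator would lower the effective noise. Neurons that can fall silent can play this role. For positive inputs, a rectifier with weight $\mu+\sigma\xi$ has gain $X=(\mu+\sigma\xi)_+$, and $\mathbb EX^2/\mathbb EX\to0$ as $\mu\to-\infty$. Summing about $1/\mathbb EX$ such neurons gives a precise gain at any noise level. Theorem 2 therefore does not extend to rectifiers, and (7) excludes both rectifiers and sigmoids. We also do not treat recurrent circuits.

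Second, the construction uses very large weights, and some such resource is necessary. Suppose the conditional mean weights are bounded by $W$. Summing over synapses that leave the input gives $\sum\mu_e\,\partial_eG(\mu)=G(\mu)$. By (6), $\operatorname{Var}G\ge\sigma^2G(\mu)^2/(NW^2)$.

Third, the rule that attains the bound has reliable internal memory, and its probes are unscored. Restricting these resources leaves the lower bounds intact. Whether (3) can be attained when every probe counts towards the error remains open.

## Methods

Logarithms are natural, $\log_+=\max(\log,0)$, and $\mathsf H$ denotes differential entropy.

### 1. Feedback limits knowledge of the weights

Call a density $\rho$ on $\mathbb R^N$ *admissible* if it is the convolution of $\mathcal N(0,\sigma^2I)$ with a law having all moments. Define its Fisher information by
$$\kappa_e^2=\int\frac{(\partial_e\rho)^2}{\rho},\qquad J(\rho)=\sum_e\kappa_e^2 .$$

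We use two standard facts [14, 16]. Let $X$ have finite second moments, let $\xi$ be an independent standard Gaussian vector, and let $v>0$. Then
$$\frac{d}{dv}\mathsf H(X+\sqrt v\,\xi)=\tfrac12J(X+\sqrt v\,\xi).$$
Also, $J(X+\sqrt v\,\xi)$ is nonincreasing in $v$ and at most $N/v$.

**Lemma 5.** *For any nonnegative error function of $N$ weights, every rule has steady-state error at least*
$$\tfrac12\inf\big\{\mathbb E_\rho F:\ \rho\text{ admissible},\ J(\rho)\le J_*\big\},\qquad J_*=3\min(N,B)/\sigma^2 .$$

*Proof.* If $B\ge N$, condition on $w_{t-1}$ and $\Delta_t$. Then $w_t$ is Gaussian with $J=N/\sigma^2$, and the claim follows.

Otherwise fix the seed. Let $\rho_t$ be the density of $w_t$ given $M_{\le t}$. There are finitely many message histories, so $\rho_t$ is admissible. Put $H_t=\mathsf H(w_t\mid M_{\le t})$. Conditioning on a new message lowers entropy by at most $B\log2$, and the known shift $\Delta_t$ leaves it unchanged. The two facts above then give, for $t\ge2$,
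$$H_t\ge H_{t-1}-B\log2+\tfrac12\sigma^2\,\mathbb EJ(\rho_t).$$
Given the messages, $w_n$ is a translate of $\sigma\sum_{t\le n}\xi_t$. Hence $H_n-H_1\le\frac N2\log n$. Summing,
$$\frac1n\sum_{t\le n}\mathbb EJ(\rho_t)\le\frac{2B\log2}{\sigma^2}+o(1),$$
uniformly in the seed. By Markov's inequality, the time average of $\mathbb P(J(\rho_t)\le J_*)$ eventually exceeds $1/2$. ∎

**Lemma 6.** *Let $w$ have an admissible density. Given any set of the other weights, the conditional density of $w_e$ is bounded by a random variable $K$ with $\mathbb EK^2\le\kappa_e^2/4$. If $x$ is a function of the other weights and of variables independent of $w$, then $Y=1/(\kappa_e|w_e-x|)$ satisfies*
$$\mathbb E\log_+Y\le1,\qquad\mathbb E\sqrt Y\le2. \tag{8}$$

*Proof.* A smooth density $p$ on the line satisfies
$$\sup p\le\tfrac12\int|p'|\le\tfrac12\Big(\int p'^2/p\Big)^{1/2}.$$
Apply this to the density of $w_e$ given all the other weights. Conditioning on fewer weights averages these densities, so Jensen's inequality preserves the bound on $\mathbb EK^2$. It follows that $\mathbb P(|w_e-x|\le r)\le r\kappa_e$, that is, $\mathbb P(Y\ge y)\le1/y$. Integrating this tail gives (8). ∎

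### 2. Lower bounds for linear circuits

Let $w\sim\rho$, with $\rho$ admissible and $J(\rho)\le J_*$. Set $u=1$, and redefine the output activity as $h_{\rm out}=G-m$. Every activity is a nonzero polynomial in $w$, so it is almost surely nonzero.

**Levels.** Define the level of node $j$ by $\lambda_j=\mathbb E\log|h_j|$. For a synapse $e:i\to j$ we can write $h_j=h_i(w_e-x)$, with $x$ a function of the other weights. By (8),
$$\lambda_j\ge\lambda_i-1-\log\kappa_e\ge\lambda_i-g_e,\qquad g_e=(1+\log\kappa_e)_+ . \tag{9}$$
The input has level $0$. All levels are finite, by (9) and the moments of $\rho$. By Jensen's inequality, $\mathbb E_\rho F\ge\exp(2\lambda_{\rm out})$.

**Proof of Theorem 1(c).** Choose a synapse with $\kappa_e^2\le J_*/N$, and an input–output path $\pi$ through it. Apply the first inequality in (9) along $\pi$. Using $\mathrm e^2\le8$ and $8x\le\exp(3x)$,
$$\mathbb E_\rho F\ge\prod_{e\in\pi}\frac1{8\kappa_e^2}\ge\frac N{8J_*}\exp(-3J_*)\ge N\exp(-6J_*).$$
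Lemma 5 completes the proof. ∎

**Proposition 7.** *Let $0<|m|\le1$ and $\Gamma=\sum_eg_e(g_e+5)$. Then $\mathbb E_\rho F\ge m^2\exp(-8-4\sqrt\Gamma)$.*

*Proof.* Put $\ell=\log|m|-\lambda_{\rm out}$ and $g_{\max}=\max_eg_e\le\sqrt\Gamma$. It suffices to show $\ell\le4+2\sqrt\Gamma$, so assume $\ell>\max(4,g_{\max})$.

*Step 1: cut the circuit at a level.* Fix $\tau\in(-\ell+g_{\max},0)$. Call a node *low* if its level is below $\tau$, and *high* otherwise. The input is high. Since $\lambda_{\rm out}\le-\ell$, (9) shows that every parent of the output is low.

Call a hidden neuron *crossing* if it is low and has a high parent. Every input–output path meets a crossing neuron. List these neurons in topological order as $j_1,\dots,j_k$. For each $j_r$, choose one synapse $e_r$ from a high parent. Write $z_r$ for the activity of $j_r$, $p_r$ for the activity of that parent, and $\kappa_r=\kappa_{e_r}$. Let $j_{k+1}$ be the output, with $z_{k+1}=G-m$.

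For $r\le k$, let $a_r$ be the total gain of the paths from the input to $j_r$ that meet no other crossing neuron. Set $a_{k+1}=-m$. Let $b_{rl}$ be the total gain of all paths from $j_l$ to $j_r$. Splitting each path at its first crossing neuron gives
$$z_r=a_r+\sum_{l<r}b_{rl}a_l,\qquad1\le r\le k+1. \tag{10}$$

*Step 2: bound the cancellation in (10).* For $l<r$, the activity $z_r$ is affine in $w_{e_l}$ with slope $b_{rl}p_l$. When this slope is nonzero, $z_r=b_{rl}p_l(w_{e_l}-x)$, with $x$ a function of the other weights. Thus
$$|b_{rl}p_l|=|z_r|\,\kappa_lY_{rl},$$
where $Y_{rl}$ satisfies (8). We set $Y_{rl}=0$ when the slope vanishes. With $\alpha_l=\kappa_l|a_l|/|p_l|$, equation (10) gives
$$|a_r|\le|z_r|\,S_r,\qquad S_r=1+\sum_{l<r}Y_{rl}\alpha_l . \tag{11}$$

For $r\le k$, this says $\alpha_r\le U_rS_r$, where $U_r=\kappa_r|z_r|/|p_r|$. The synapse $e_r$ runs from a high node to a low one, so $\mathbb E\log U_r\le\log\kappa_r$. Also $1/U_r$ satisfies (8). Hence
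$$\mathbb E\log_+U_r=\mathbb E\log U_r+\mathbb E\log_+(1/U_r)\le g_{e_r}. \tag{12}$$

Define $\Pi_0=1$ and
$$Z_r=\sum_{l<r}4^{-(r-1-l)}Y_{rl},\qquad\Pi_r=4\max(1,U_r)(1+Z_r)\,\Pi_{r-1}.$$
For $l<r$ we have $\Pi_l\le4^{-(r-1-l)}\Pi_{r-1}$. Induction on $r$ therefore gives $S_r\le(1+Z_r)\Pi_{r-1}$ for $r\le k+1$, and $\alpha_r\le\Pi_r$ for $r\le k$.

By (8) and subadditivity of the square root, $\mathbb E\sqrt{Z_r}\le4$. Consequently
$$\mathbb E\log(1+Z_r)\le2\,\mathbb E\log(1+\sqrt{Z_r})\le\log25 .$$
No independence is needed here. Take expected logarithms in (11) with $r=k+1$. Using (12), $\log25<4$ and $\log100<5$, we obtain
$$\ell\le4+\sum_{r\le k}(g_{e_r}+5)\le4+\sum_{e:\,i\to j}(g_e+5)\,\mathbf 1\{\lambda_j<\tau\le\lambda_i\}. \tag{13}$$

*Step 3: integrate over levels.* By (9), the indicator for synapse $e$ is nonzero on an interval of length at most $g_e$. Integrating (13) over $\tau$ gives
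$$(\ell-g_{\max})(\ell-4)\le\Gamma .$$
Hence $\ell\le\max(4,g_{\max})+\sqrt\Gamma\le4+2\sqrt\Gamma$. ∎

**Proof of the lower bound in (3), and of (a).** If $g_e>0$, then $\log(1+\kappa_e)>0.31$ and $g_e\le1+\log(1+\kappa_e)$. So in all cases
$$g_e(g_e+5)\le100\log^2(1+\kappa_e).$$
The function $x\mapsto\log^2(1+\sqrt x)$ is increasing and concave, because its derivative at $x=\kappa^2$ is $\log(1+\kappa)/(\kappa(1+\kappa))$. For a circuit with at most $N$ synapses, it follows that
$$\sqrt\Gamma\le10\sqrt N\log\big(1+\sqrt{J_*/N}\big)\le10\sqrt3\,\Phi .$$
Proposition 7 and Lemma 5 give steady-state error at least $m^2\exp(-9-70\Phi)$. Taking $m=1$ gives (3). ∎

### 3. Network architectures

In this section each weight is a *design value* plus a deviation. The deviations are independent and centred, with standard deviations at most $s\le1/2$. They are otherwise arbitrary.

A circuit is a **$(\delta,v)$-attenuator** if $\delta>0$ and, for all such deviations,
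$$G=\delta(1+\varepsilon),\qquad\mathbb E\varepsilon=0,\qquad\mathbb E\varepsilon^2\le v .$$
For $v\le1/10$, four copies in series form a $(\delta^4,5v)$-attenuator.

A **link** of strength $\mu$, where $|\mu|\ge1$, is two synapses in series with design values $\sqrt{|\mu|}$ and $\operatorname{sign}(\mu)\sqrt{|\mu|}$. Its gain has variance at most $2s^2|\mu|+s^4\le|\mu|$. The gain is therefore $\mu(1+\beta)$, with $\beta$ centred and $\mathbb E\beta^2\le1/|\mu|$.

**Lemma 8 (error correction).** *Take a $(\delta,v)$-attenuator with $v\le1/20$. Let $R\ge1$ and $\nu=v^R$, and suppose $\delta\le\nu$. For any $\delta'\ge\delta/\nu^2$, one can build a $(\delta',7\nu)$-attenuator from $R$ copies and $R(R+3)$ further synapses.*

*Proof.* Copy $k$ takes the activity $z_k$ of a comparator neuron and produces $h_k=\delta(1+\varepsilon_k)z_k$. Add the following links:

- from the input to each comparator, with strength $1/\nu$;
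- from $h_l$ to comparator $k$, for each $l<k$, with strength $-1/\delta$;
- from each $h_l$ to the output, with strength $\delta'\nu/\delta$.

These $R(R+3)/2$ links all have strength at least $1/\nu$ in absolute value. Their relative errors $\beta_k,\beta_{kl},\beta_l'$ therefore have variance at most $\nu$.

Take input $1$, and put $y_l=\nu h_l/\delta$ and $r_k=1-\sum_{l\le k}y_l$. Then
$$\nu z_k=r_{k-1}+n_k,\qquad n_k=\beta_k-\sum_{l<k}\beta_{kl}y_l .$$
It follows that
$$y_k=(1+\varepsilon_k)(r_{k-1}+n_k),\qquad r_k=-\varepsilon_kr_{k-1}-(1+\varepsilon_k)n_k .$$
Given the earlier stages, $n_k$ is centred. The variable $\varepsilon_k$ is independent of $n_k$ and of the earlier stages. In particular $\mathbb Er_k=0$ for $k\ge1$.

We claim that $\mathbb Er_k^2\le v^k+4\nu$ and $\sum_{l\le k}\mathbb Ey_l^2\le2$. Both hold at $k=0$. If they hold up to $k-1$, then $\mathbb En_k^2\le3\nu$, so
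$$\mathbb Er_k^2\le v(v^{k-1}+4\nu)+3(1+v)\nu\le v^k+4\nu,$$
$$\mathbb Ey_k^2\le(1+v)(v^{k-1}+7\nu).$$
Since $R\nu\le v$, the bounds on $\mathbb Ey_l^2$ sum to at most $(1+v)\big((1-v)^{-1}+7v\big)<2$. This proves the claim.

The gain of the whole circuit is $\delta'\big(1-r_R+\sum_l\beta'_ly_l\big)$. Its mean is $\delta'$, and its relative variance is at most $5\nu+2\nu$. ∎

**Lemma 9 (concatenation).** *Let $\theta\le1/200$. Suppose there is a $(\delta_0,\theta^2)$-attenuator with $\delta_0\le\theta^7$ and $N_0$ synapses. For every $n\in\{1,4,16,\dots\}$, there is a $(\theta^n,\theta^n)$-attenuator with at most $(N_0+6)n^2$ synapses.*

*Proof.* Put $a_k=3\cdot4^k+2^{k+1}+2$ and $b_k=2^k+1$. We construct $(\delta_k,\theta^{b_k})$-attenuators with $\delta_k\le\theta^{a_k}$ and $N_k\le8^k(N_0+2)-2$ synapses. The case $k=0$ is the hypothesis.

Given stage $k$, place four copies in series. Apply Lemma 8 to the result with $R=2$, $\nu=25\theta^{2b_k}$ and $\delta'=\theta^{a_{k+1}}$. Its hypotheses hold because $4a_k-4b_k\ge a_{k+1}$. The new relative variance is at most $175\theta^{2b_k}\le\theta^{b_{k+1}}$, and $N_{k+1}=8N_k+10$. This completes the induction.

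For $n=4^k$, apply Lemma 8 to stage $k$ with $R=2^k$, $\nu=\theta^{n+2^k}$ and $\delta'=\theta^n$. This is allowed because $\delta_k/\nu^2\le\theta^{n+2}$. We have $7\nu\le\theta^n$, and the size is at most $16^k(N_0+2)+4\cdot4^k\le(N_0+6)n^2$. ∎

Two starting circuits will be needed.

**(A) Small noise.** If $s\le200^{-8}$, take $\theta=s^{1/8}$ and one synapse with design value $\theta^7$. Here $N_0=1$.

**(B) Any fixed $s<1/2$.** Take $\theta=1/200$ and $2^L\theta^{-2}$ parallel chains, each of $L\ge2$ synapses with design value $s$. Each chain has mean $s^L$ and second moment at most $(2s^2)^L$. The circuit therefore has relative variance at most $\theta^2$ and mean $\theta^{-2}(2s)^L$. The mean is at most $\theta^7$ for large $L$. Here $N_0$ depends only on $s$.

### 4. Network training

We now prove the upper bound in (3). If $B=\infty$, replace it by $B=N$, which leaves $\Phi$ unchanged.

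**Holding the weights.** The first increment moves the weights to their design values. Later cycles are grouped into rounds of length $P$. Each synapse is serviced once per round, at a fixed position in the round.

Put $\varsigma=\sigma\sqrt P$ and $A=K\varsigma$, where $K\ge2$. Divide $[-A,A]$ into $2^b$ equal cells, where $b\ge1$, and let $Q(x)$ be the cell midpoint nearest to $x$. To service a synapse with deviation $x$, the feedback reports $Q(x)$ in $b$ bits and the rule subtracts it. Note that
$$|x-Q(x)|\le2^{-b}A+(|x|-A)_+ .$$

Let $o_r$ be the value of $(|x|-A)_+$ just before service $r$. Then
$$o_{r+1}\le(o_r+|\zeta_r|-A/2)_+ , \tag{14}$$
where the $\zeta_r$ are independent centred Gaussians of variance at most $\varsigma^2$. Iterating (14) from zero bounds $o_r$ by the largest positive part of a sum of its most recent increments. Hence $\mathbb Eo_r^2\le\varsigma^2\omega(K)^2$, where, for independent standard Gaussians $\chi_i$,
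$$\omega(K)^2=\sum_{n\ge1}\mathbb E\Big(\sum_{i\le n}\big(|\chi_i|-K/2\big)\Big)_+^2 .$$
Since $\mathbb E|\chi_i|<1$, a Chernoff bound shows that $\omega(2)<\infty$. Dominated convergence gives $\omega(K)\to0$ as $K\to\infty$.

Each deviation depends only on its own noise, and $Q$ is odd except at ties, which have probability zero. At all times the deviations are therefore independent and centred, with standard deviation at most
$$\sigma\sqrt P\,\big(1+2^{-b}K+\omega(K)\big). \tag{15}$$

**Learning the task.** Follow a $(\delta,\delta)$-attenuator from Lemma 9 by one readout synapse with design value $\hat m/\delta$, where $|\hat m|\le1$. If the readout deviation is $x$, then
$$G-\hat m=\hat m\varepsilon+x\delta(1+\varepsilon).$$
Whatever the value of $\hat m$, this is bounded in absolute value by $D=|\varepsilon|+\delta|x||1+\varepsilon|$. We have $\mathbb ED^2\le3\delta$.

The rule spends one further bit per round on bisection of $[-1,1]$. It asks whether $G$ would exceed $m$ if $\hat m$ were replaced by the current midpoint. After $q=\lceil\log(1/\delta)\rceil$ rounds, it adopts the final midpoint as $\hat m$, shifts the readout weight accordingly, and restarts the bisection. This shift leaves all deviations unchanged.

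An answer can mislead only if the tested midpoint is within the current value of $D$ of $m$. Thus $|\hat m-m|$ is at most $2^{-q}$ plus the largest of $q$ values of $D$. After the first $q$ rounds,
$$\mathbb EF\le3\big(3\delta+4^{-q}+3q\delta\big)\le C\sqrt\delta . \tag{16}$$

A circuit with at most $N'$ synapses needs at most $bN'+1$ bits per round. If $N'\ge N_0+7$, Lemma 9 supplies such a circuit with
$$\delta=\theta^n,\qquad n\ge\tfrac14\sqrt{N'/(N_0+7)} . \tag{17}$$
It remains to choose $N'\le N$.

**Case 1: small $\sigma$.** Take $b=1$, $K=2$ and $P=\lceil2N'/B\rceil$. For an absolute constant $C_1\ge1$, the bound (15) is at most
$$s=C_1\sigma\max\big(1,\sqrt{N'/B}\big).$$
Let $\sigma_1=200^{-8}/C_1$, and suppose $\sigma\le\sigma_1$. Choose
$$N'=\min\big(N,\lfloor\sigma_1^2B/\sigma^2\rfloor\big)\ge1 .$$
Then $s\le200^{-8}$, so starting circuit (A) applies. If $N'\ge8$, equations (16) and (17) give error at most $Cs^{c\sqrt{N'}}$.

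If $N'<8$, use a single synapse and service the deviation $x=w-m$ directly. The contribution of the initial condition to (14) tends to zero in mean square. The steady-state error is therefore at most $s^2$, which has the same form.

Finally, $\sqrt{N'}\log(1/s)\ge c\Phi$. If $N'=N$, this holds because $\Phi=\sqrt N\log(1+C_1/s)$. If $N'<N$, it holds because $N'\ge\sigma_1^2B/(2\sigma^2)$ and $\Phi\le\sqrt B/\sigma$.

**Case 2: $\sigma_1<\sigma\le\sigma_0$.** Take $P=1$. Choose $K$ and then $b$, depending only on $\sigma_0$, so that
$$s=\sigma_0\big(1+2^{-b}K+\omega(K)\big)<1/2 .$$
Use starting circuit (B), with $N'=\min(N,\lfloor B/(b+1)\rfloor)$. Here
$$\Phi\le\sqrt{\min(N,B)}/\sigma_1\le C\sqrt{N'+1}.$$
If $N'\ge N_0+7$, the bound follows from (16) and (17). Otherwise $\Phi$ is bounded and the empty circuit suffices. ∎

### 5. Feedback from the sign of the output error

We prove Theorem 1(b). The bisection bits are already signs of errors on probes. So are the comparisons in the single-synapse case. Every other service consists of $b$ comparisons of the form "$w_e>x$?", with $x$ in a fixed finite set.

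In our circuits, each synapse is either the only input to its postsynaptic neuron or the only output of its presynaptic neuron. This holds for links and for both starting circuits, and our compositions preserve it. Each synapse is therefore the only route between its endpoints.

To compare $w_e$ with $x$, choose an input–output path through $e$, of length $L\ge2$. Let the probe subtract $x$ from $w_e$ and add $\Lambda\ge1$ to every other weight on the path. No other path contains all $L-1$ enlarged weights, so
$$G(w+p)-m=\Lambda^{L-1}(w_e-x)+O\big(\Lambda^{L-2}(1+\|w\|)^N\big).$$
Constants in this section may depend on the circuit, the rule of Methods 4 and $\sigma$, but not on $t$, $m$ or $\Lambda$.

The sign gives the correct comparison unless $|w_e-x|\le C(1+\|w\|)^N/\Lambda$. Each weight has density at most $1/\sigma$. The increments of the rule are bounded, so $\mathbb E(1+\|w_t\|)^N\le Ct^N$. Splitting according to whether $|w_e-x|\le\Lambda^{-1/2}$, the probability of a wrong comparison in cycle $t$ is at most $Ct^N\Lambda^{-1/2}$.

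Take $\Lambda=4^t\Lambda_0$. The probability that any comparison is ever wrong tends to zero as $\Lambda_0\to\infty$. By Minkowski's inequality, every moment of the total number of wrong comparisons is bounded uniformly in $\Lambda_0\ge1$.

Each wrong comparison adds at most $2A$ to the right side of (14). Thus all moments of the weights, and hence $\mathbb EF(w_t)^2$, are bounded uniformly in $t$ and $\Lambda_0$. When no comparison is wrong, the trajectory is that of Methods 4. By Cauchy–Schwarz, the additional expected error tends to zero as $\Lambda_0\to\infty$, uniformly in $t$ and $m$. A sufficiently large $\Lambda_0$ gives the upper bound in (3), with $C$ doubled. ∎

### 6. Bounds for nonlinear networks

We prove Theorem 4.

**Lower bound.** By Lemma 5, it suffices to consider an admissible density with $J(\rho)\le J:=3N^*$. Note that $J\ge12$. Draw $u$ independently of $w$, and define $\ell$ by $\mathbb E(y-y^*)^2=\exp(-2\ell)$. We must show that
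$$\ell^2\le C\log J\cdot\min(J,N\log J).$$
We may assume that $\ell$ exceeds a large constant multiple of $\log J$.

*Step 1: find a small cut.* Put $\lambda_j=\mathbb E\log|h_j|$. By (7) and Lemma 6, a synapse $e:i\to j$ onto a hidden neuron satisfies
$$\lambda_j\ge\lambda_i-g_e,\qquad g_e=\big(1+\log(\kappa_e/a)\big)_+ .$$
Since $g_e\le C\min(\kappa_e^2,\log J)$, we have $\sum_eg_e\le C\min(J,N\log J)$.

Applying Lemma 6 to $y-y^*$ shows that every parent of the output has level at most $-\ell+C\log J$. The inputs have levels at least $-C$. Average over the thresholds between these two values. For some such $\tau<0$, the number $k$ of crossing neurons, defined as in Proposition 7, satisfies
$$k\le C\min(J,N\log J)/\ell . \tag{18}$$

*Step 2: bound the spread of log activity.* We claim that every hidden neuron satisfies
$$\mathbb E\log_+(1/|h_j|)\le CJ. \tag{19}$$
Take a path $f_1,\dots,f_L$ from an input $u_i$ to $j$. Reveal $u$ and all weights off the path, and then the path weights in order. By (7),
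$$|h_j|\ge|u_i|\prod_ra\,|w_{f_r}-x_r| ,$$
where $x_r$ is known before $w_{f_r}$ is revealed.

Let $K_r$ be the bound from Lemma 6 on the conditional density of $w_{f_r}$ at that stage. A density bounded by $K_r$ gives $|w_{f_r}-x_r|^{-1/2}$ an expectation of at most $\sqrt{8K_r}$. Also $\sqrt{8K_r/a}\le\exp(16K_r^2/a^2)$. Therefore
$$V=\prod_r\big(a|w_{f_r}-x_r|\big)^{-1/2}\exp(-16K_r^2/a^2)$$
has mean at most one. Moreover,
$$\log(1/|h_j|)\le\log(1/|u_i|)+2\log V+32a^{-2}\sum_rK_r^2 .$$
Since $\mathbb E\log_+V\le1$ and $\sum_r\mathbb EK_r^2\le J/4$, this proves (19).

*Step 3: bound the information crossing the cut.* Let $z=(z_1,\dots,z_k)$ be the summed inputs of the crossing neurons, in topological order. For each, choose a synapse $e_r$ from a high parent $i_r$. Let $w'$ denote all the other weights. Every low activity, and hence $y$, is a function of $(z,w')$. Since $u$ is independent of $w'$,
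$$I(u;y)\le I(u;z\mid w')\le\sum_r\Big[\mathsf H(z_r)-\mathsf H(z_r\mid z_{<r},u,w')\Big]. \tag{20}$$

By (7), $\mathbb E\log|z_r|\le\tau+\log(1/a)$. Together with (7) and (19), this gives $\mathbb E\big|\log|z_r|\big|\le CJ$. A real variable with mean absolute value $b$ has entropy at most $\log(2\mathrm eb)$. Changing variables to the sign and logarithm of $z_r$ yields
$$\mathsf H(z_r)\le\log2+\mathbb E\log|z_r|+\mathsf H(\log|z_r|)\le\lambda_{i_r}+C\log J .$$

For the conditional entropy in (20), condition further on all weights except $w_{e_r}$. With $u$, these determine $z_{<r}$, and $z_r$ is affine in $w_{e_r}$ with slope $h_{i_r}$. Lemma 6 gives
$$\mathsf H(z_r\mid z_{<r},u,w')\ge\lambda_{i_r}-\mathbb E\log K\ge\lambda_{i_r}-\tfrac12\log J .$$
Hence $I(u;y)\le Ck\log J$.

On the other hand, $y^*$ has a bounded density, so
$$I(u;y)\ge I(y^*;y)\ge\mathsf H(y^*)-\mathsf H(y^*-y)\ge\ell-C .$$
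Combining these two bounds with (18) proves the lower bound.

**Upper bound.** Take $N$ unrestricted in the two cases of Methods 4. This gives a budget $N'$ with $cN^*-1\le N'\le N^*$. Divide it equally among the synapses of the teacher. If the shares are too small for Lemma 9, then $N^*$ is bounded and the empty network suffices.

Otherwise replace each teacher synapse, of weight $w^*$, by a $(\delta,\delta)$-attenuator followed by a readout synapse with design value $w^*/\delta$. By (17) we can take $\delta\le\exp(-c\sqrt{N^*})$. Hold all weights as in Methods 4.

Each replacement has gain $w^*$ plus an error of mean square at most $C\delta$. This error is independent of the activity entering that replacement. The inputs are bounded and the activations are Lipschitz. Induction in topological order therefore shows that every activity of the teacher, including its output, is reproduced with mean square error at most $C\delta$. ∎

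## References

1. Mongillo G, Rumpel S, Loewenstein Y (2017) Intrinsic volatility of synaptic connections: a challenge to the synaptic trace theory of memory. *Curr Opin Neurobiol* 46:7–13.
2. Raman DV, O'Leary T (2018) Fundamental bounds on learning performance in neural circuits. arXiv:1812.11758.
3. Raman DV, O'Leary T (2021) Optimal plasticity for memory maintenance during ongoing synaptic change. *eLife* 10:e62912.
4. Werfel J, Xie X, Seung HS (2004) Learning curves for stochastic gradient descent in linear feedforward networks. *Advances in Neural Information Processing Systems*, pp. 1197–1204.
5. Yu Q, Wang Y, Huang B, Lei Q, Lee JD (2023) Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383.
6. Nair GN, Evans RJ (2004) Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J Control Optim* 43:413–436.
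7. Kostina V, Hassibi B (2019) Rate-cost tradeoffs in control. *IEEE Trans Autom Control* 64:4525–4540.
8. von Neumann J (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies* (Princeton Univ Press), pp. 43–98.
9. Hajek B, Weller T (1991) On the maximum tolerable noise for reliable computation by formulas. *IEEE Trans Inf Theory* 37:388–391.
10. Zlokapa A, Tan AK, Martyn JM, Fiete IR, Tegmark M, Chuang IL (2022) Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.
11. Semenova N, Brunner D (2022) Noise mitigation strategies in physical feedforward neural networks. arXiv:2204.09461.
12. Black HS (1928) Translating system. US Patent 1,686,792.
13. Schalkwijk JPM, Kailath T (1966) A coding scheme for additive noise channels with feedback, Part I. *IEEE Trans Inf Theory* 12:172–182.
14. Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).
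15. Mulayoff R, Michaeli T (2020) Unique properties of flat minima in deep networks. *Proceedings of the 37th International Conference on Machine Learning*.
16. Stam AJ (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2:101–112.
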